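# Resilient Flocking of Second-Order Agent Networks: Position-Only Update Rules with Network-Independent Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampled-data double integrators on a line, at most $f$ of which are malicious. The normal agents must move together at a velocity not specified in advance, sensing only unlabeled relative positions. Delays, sensing errors and differences in starting times are bounded, with bounds unknown to the agents. We give an update rule that keeps all normal velocities within their initial range, up to a margin, on every time-varying digraph. The margin is proportional to a design parameter and logarithmic in the initial spread and the three bounds. It does not depend on the graph, its size or the attack.

If the graph is $(f+1,f+1)$-robust at every step and the malicious accelerations are bounded by some $U$, then velocities agree and distances stay bounded for every delay bound $\tau$. With exact sensing, the asymptotic spread of the positions is at most $f^2U(\tau+1)^2/(8f+4)$, with time measured in sampling periods. This value is attained whenever $4f+2$ divides $\tau+1$.

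Against unrestricted accelerations, on a fixed graph with exact sensing, the rule gives agreement in both position and velocity exactly when the graph is $(f+1,f+1)$-robust (for $\tau=0$) or $(f+1)$-strictly robust (for $\tau\ge1$). The convergence we prove is of order $k^{-1/2}$, not exponential.

## 1 Introduction

Vehicles that coordinate by watching one another are exposed to any member of the group that misbehaves. Resilient consensus asks the remaining, normal, agents to agree nevertheless. The simplest methods are the Mean Subsequence Reduced (MSR) algorithms, in which each agent discards its most extreme observations. For synchronous first-order agents, at most $f$ of them malicious, these succeed exactly on $(f+1,f+1)$-robust graphs [8]. If the faulty agents are Byzantine, meaning that they can show different values to different neighbors, the exact condition is $(f+1)$-strict robustness [14,16].

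Dibaji and Ishii [2] brought this approach to double integrators with delayed measurements. Their DP-MSR algorithm trims relative positions and damps each agent's absolute velocity, so the normal agents gather and stop. They left two issues open.

The first is flocking, where the group keeps moving at a velocity that it has to agree on. They found this hard for MSR algorithms, because a malicious agent can lead the group away slowly enough to look normal. The second is the effect of delays. They proved that $(f+1,f+1)$-robustness is necessary and $(2f+1)$-robustness sufficient, and suggested that the gap might be intrinsic.

Later work on moving groups gives the agents more information. The common velocity may be prescribed [10], or states and headings may be transmitted [7,11,15]. Closest to our problem are [6,17], which obtain agreement in both states by using both relative positions and relative velocities. As for delays, strict robustness is known to suffice for first-order agents [16].

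Relative feedback is delicate even without an attack. The standard second-order protocol with fixed gains becomes unstable on some large digraphs [13], and the remedy in [4] uses additional signaling. We know of no earlier resilient flocking rule that works from relative positions alone and bounds the velocities independently of the network.

In this paper we give such a rule. Its only input is the trimmed sum that DP-MSR already computes. It uses no velocity measurement, communication, neighbor labels, timestamps or common time origin. For scalar agents with bounded delays, sensing errors and starting times, we prove three results.

(i) *Safety holds on every network.* Normal velocities never leave their initial range by more than an explicit margin. The margin can be made arbitrarily small and does not depend on the graph or the attack (Theorem 3.2).

(ii) *Flocking needs no more connectivity than first-order MSR consensus.* Take a fixed graph, exact sensing and unrestricted malicious inputs. Then the rule gives agreement in position and velocity exactly under $(f+1,f+1)$-robustness without delays, and exactly under strict robustness with delays (Theorem 4.3 and Proposition 4.4).

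(iii) *For velocity agreement, the delay gap is caused by unbounded acceleration.* Suppose that the malicious accelerations have any finite bound $U$, which need not be known. Then $(f+1,f+1)$-robustness at every step gives velocity agreement for every delay bound $\tau$. With exact sensing, the asymptotic spread of the positions is at most

$$\Delta=\frac{f^2\,U\,(\tau+1)^2}{8f+4},\tag{1}$$

whatever the size of the network. The bound is attained when $4f+2$ divides $\tau+1$ (Theorem 4.3 and Proposition 4.5). In particular, a complete graph on $2f+1$ agents suffices for flocking. With delays and unrestricted accelerations, every deterministic position-based algorithm fails on the complete graph when $3\le n\le3f$ (Proposition 4.6).

Some ingredients have precedents. Estimating a rate over a growing time interval is used in clock synchronization [12] and, without adversaries, in position-based flocking [5]. Normalization by a running maximum appears in adaptive optimization [9]. Our contraction lemma adapts the shrinking-set argument of [2,8].

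Section 2 formulates the problem. Section 3 presents the algorithm and proves safety. Section 4 proves agreement and the matching lower bounds. Section 5 gives an example, and Section 6 concludes.

## 2 Problem Setup

### 2.1 Graph Theory Notions

The network at time $k$ is a digraph $\mathcal G[k]$ on $\mathcal V=\{1,\dots,n\}$, $n\ge2$. The neighbors $\mathcal N_i[k]$ of agent $i$ are the agents that it senses. For $\mathcal S\subset\mathcal V$, let $\mathcal X^r_{\mathcal S}$ consist of the members of $\mathcal S$ with at least $r$ neighbors outside $\mathcal S$.

**Definition 2.1** ([8,16]). A digraph is *$(r,s)$-robust* if any two nonempty disjoint node sets $\mathcal S_1,\mathcal S_2$ satisfy

$$\mathcal X^r_{\mathcal S_1}=\mathcal S_1,\quad\text{or}\quad\mathcal X^r_{\mathcal S_2}=\mathcal S_2,\quad\text{or}\quad|\mathcal X^r_{\mathcal S_1}|+|\mathcal X^r_{\mathcal S_2}|\ge s.$$

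It is *$r$-robust* if it is $(r,1)$-robust. It is *$(f+1)$-strictly robust* if it is $(f+1)$-robust after deletion of any set of at most $f$ nodes.

A complete graph on at least $2f+1$ nodes is $(f+1,f+1)$-robust, since at least $f+1$ nodes lie outside the smaller of two disjoint sets. We also use the fact that an $(r,s)$-robust digraph remains so when a new node with at least $r+s-1$ neighbors is added [8].

### 2.2 Second-Order Agents and Their Measurements

We take the sampling period as the unit of time. Every agent is a double integrator with a zero-order hold:

$$x_i[k+1]=x_i[k]+v_i[k]+\tfrac12u_i[k],\qquad v_i[k+1]=v_i[k]+u_i[k].\tag{2}$$

At time $k\ge0$, agent $i$ obtains one *reading* for each $j\in\mathcal N_i[k]$:

$$y_{ij}[k]=x_j[s]-x_i[s]+e_{ij}[k],\qquad s=k-\tau_{ij}[k].\tag{3}$$

Here $\tau_{ij}[k]\in\{0,\dots,\tau\}$ and $|e_{ij}[k]|\le\sigma$, and trajectories are defined from time $-\tau$ on. The agent is not told which neighbor a reading belongs to or how old it is. Reusing an old reading is a form of delay, so (3) includes partially asynchronous sensing. We call the sensing *exact* if $\sigma=0$.

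### 2.3 Resilient Flocking

The agents in an unknown set $\mathcal M$ are *malicious* and choose their inputs arbitrarily. Unless stated otherwise we use the *$f$-total* model, $|\mathcal M|\le f$. In the weaker *$f$-local* model, each normal agent has at most $f$ malicious neighbors at each time. The adversary is omniscient and also chooses the delays and errors.

The normal agents form the nonempty set $\mathcal V_N=\mathcal V\setminus\mathcal M$. Normal agent $i$ starts its algorithm at a time $t_i\in\{0,\dots,\theta\}$ and has zero input before then. It knows $f$, but not $n$, $\tau$, $\sigma$ or $\theta$.

For any quantity $z$, write $\overline z$ and $\underline z$ for its maximum and minimum over $\mathcal V_N$, and put $\operatorname{spr}z=\overline z-\underline z$. Let $D_x=\operatorname{spr}x[0]$ and $D_v=\operatorname{spr}v[0]$.

**Definition 2.2.** The following properties are required for all initial states and all admissible attacks.

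1. *Safety with margin $\mu$:* $\underline v[0]-\mu\le v_i[k]\le\overline v[0]+\mu$ for all $i\in\mathcal V_N$ and $k\ge0$. The margin may depend on $D_x,D_v,\tau,\sigma,\theta$, but not on the attack.
2. *Flocking* (as in [1]): the normal velocities have a common limit $v^\star$, and $\operatorname{spr}x[k]$ is bounded.
3. *Consensus:* flocking holds and $\operatorname{spr}x[k]\to0$.

Safety allows a malicious agent to influence $v^\star$ within the normal range. Section 4.5 shows that some such influence is unavoidable. What safety excludes is that small pushes accumulate, over time or along paths of the network, and carry the normal range itself away.

## 3 Safety in Arbitrary Networks

### 3.1 A-MSR Algorithm

Fix $\epsilon\in(0,1/2]$ and gains $\epsilon_i\in(0,\epsilon]$. Agent $i$ keeps a step counter $\kappa_i[k]=k-t_i+1$ and two scalars $\rho_i,q_i$, both zero until it starts. At each time $k\ge t_i$ it performs the following steps, which we call the *Anchored MSR (A-MSR)* algorithm.

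1. It discards the $f$ largest positive readings, or all positive readings if there are fewer than $f$. It treats the most negative readings in the same way. It then forms
$$\zeta_i[k]=\sum_{j\text{ kept}}a_{ij}[k]\,y_{ij}[k].\tag{4}$$
The weights sum to at most one and are bounded below by some $\gamma\in(0,1]$. One possible choice is $a_{ij}[k]=1/|\mathcal N_i[k]|$.

2. It normalizes:
$$\rho_i[k]=\max\bigl\{\rho_i[k-1],\,|\zeta_i[k]|,\,\sqrt{\kappa_i[k]}\bigr\},\qquad g_i[k]=\frac{\epsilon_i}{\rho_i[k]},\qquad b_i[k]=g_i[k]\zeta_i[k].\tag{5}$$

3. It applies
$$u_i[k]=b_i[k]-q_i[k],\qquad q_i[k+1]=\Bigl(1-\frac1{\kappa_i[k]}\Bigr)b_i[k].\tag{6}$$

Thus the agent makes a velocity correction $b_i$, and one step later takes back all of it except the fraction $1/\kappa_i$. Clearly $|b_i|,|q_i|\le\epsilon$ and $|u_i|\le2\epsilon$.

Let $y_i^+$ be the largest positive reading kept, and let $y_i^-$ be the largest magnitude of a negative reading kept. Each is zero if there is no such reading. Then

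$$\gamma y_i^+-y_i^-\le\zeta_i\le y_i^+-\gamma y_i^-.\tag{7}$$

We use two properties of trimming, together with their mirror images.

- If $y_i^+>0$, then $f+1$ readings are at least $y_i^+$, so one of them comes from a normal neighbor.
- If $f+1$ readings are at least $c>0$, then $y_i^+\ge c$.

### 3.2 Anchor Representation

For a normal agent, put $w_i=v_i-q_i$ and $p_i=x_i+v_i/2$.

**Lemma 3.1.** For $k\ge t_i$,

$$w_i[k+1]=w_i[k]+\frac{b_i[k]}{\kappa_i[k]},\qquad p_i[k+1]=p_i[k]+w_i[k]+b_i[k].\tag{8}$$

Moreover, for all $k$,

$$p_i[k]=p_i[t_i]+(k-t_i)\,w_i[k],\tag{9}$$

$$x_i[k]=k\,w_i[k]+x_i[0]+\bigl(t_i+\tfrac12\bigr)\bigl(v_i[0]-w_i[k]\bigr)-\tfrac12q_i[k].\tag{10}$$

**Proof.** By (6), $v_i[k+1]=w_i[k]+b_i[k]$. By (2), $p_i[k+1]-p_i[k]=v_i[k+1]$. These give (8).

Identity (9) holds for $k\le t_i$, because the agent coasts until then. Afterwards both sides have the increment $w_i[k]+b_i[k]$. Substituting $p_i[t_i]=x_i[0]+(t_i+\frac12)v_i[0]$ gives (10). $\square$

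By (9), $w_i$ is the agent's average velocity since its starting point, which we call its anchor. The agent does not know this quantity. Nevertheless, by (10), a relative position is close to $k$ times a difference of such averages. Trimming positions therefore trims average velocities, up to an error of order $1/k$.

### 3.3 A Network-Independent Safety Interval

**Theorem 3.2.** Under the $f$-total or $f$-local model, on every sequence of digraphs, A-MSR is safe with margin

$$\mu=\epsilon\,(9+3\ln\Lambda),\qquad\Lambda=D_x+\sigma+(\tau+2\theta+1)(D_v+1).\tag{11}$$

Moreover, $\overline w[k]$ and $\underline w[k]$ converge.

**Proof.** Put

$$H=\tau+2\theta+1\le\Lambda,\qquad K=\lfloor125\Lambda^3\rfloor,\qquad\mu'=\epsilon(3+\ln K).$$

Since $\mu'+\epsilon\le\mu$ and $|v_i-w_i|\le\epsilon$, it suffices to show by induction on $k$ that

$$\underline v[0]-\mu'\le w_i[k]\le\overline v[0]+\mu',\qquad i\in\mathcal V_N.$$

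For $k\le K$, (8) gives $|w_i[k]-v_i[0]|\le\epsilon(1+\ln K)=\mu'-2\epsilon$.

Suppose that the bounds hold up to a time $k\ge K$. Until then, normal velocities differ by at most $D_v+2\mu$. Hence the delay changes a reading between normal agents by at most $\tau(D_v+2\mu)$. Together with (10), this gives, for normal $i,j$ and $\ell\le k$,

$$\bigl|y_{ij}[\ell]-\ell\,(w_j[\ell]-w_i[\ell])\bigr|\le D_x+\sigma+H(D_v+2\mu)\le\Lambda(9+3\ln\Lambda)\le E,\tag{12}$$

where $E=9\Lambda^{3/2}$. The second inequality uses $2\epsilon\le1$. By (7) and the first property of trimming,

$$\zeta_i[\ell]\le\ell\,(\overline w[\ell]-w_i[\ell])+E.$$

For $\ell\ge K$ we have $\kappa_i[\ell]\ge\ell+1-\theta\ge\ell/2$ and $g_i\le\epsilon/\sqrt{\kappa_i}$. In particular, $\ell g_i/\kappa_i\le1$. Hence (8) yields

$$\overline w[\ell+1]\le\overline w[\ell]+\epsilon E\,(\ell+1-\theta)^{-3/2},\qquad K\le\ell\le k.\tag{13}$$

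The added terms sum to at most $2\epsilon E/\sqrt{K-\theta}$. This is at most $2\epsilon$, because $K-\theta\ge81\Lambda^3$. Thus $\overline w[k+1]\le\overline v[0]+\mu'$. The lower bound is symmetric, which completes the induction.

Now (12) holds at all times, and (13) holds for all $\ell\ge K$. The sequence $\overline w[k]$ is bounded and its increases are summable, so it converges. The same applies to $-\underline w[k]$. $\square$

## 4 Robust Networks with Partial Asynchrony and Delay

We prove agreement under each of three conditions.

- **(C1)** There is no delay ($\tau=0$), and every $\mathcal G[k]$ is $(f+1,f+1)$-robust.
- **(C2)** Every $\mathcal G[k]$ is $(f+1)$-strictly robust.
- **(C3)** Every $\mathcal G[k]$ is $(f+1,f+1)$-robust, and for some $U>0$ we have $|u_j[k]|\le U$ for all $j\in\mathcal M$ and all $k$.

### 4.1 Malicious Agents with Bounded Acceleration

Delays let a malicious agent appear at the front of the group to one observer and at the rear to another. To do this it must cross the group quickly, and inertia limits how often that can happen.

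Given an affine function $\phi$ and a width $W>0$, call step $k$ *straddled* if there are $j\in\mathcal M$ and $s,s'\in\{k-\tau,\dots,k\}$ with

$$x_j[s]\ge\phi(s)+W,\qquad x_j[s']\le\phi(s').$$

If $\tau=0$, no step is straddled.

**Lemma 4.1.** Suppose that the malicious inputs are bounded by $U$, and let $W>\Delta$, with $\Delta$ as in (1). Then there is $\lambda>0$, independent of $\phi$, such that any $\ell$ consecutive steps contain at most $(1-\lambda)\ell+(2f+1)(\tau+1)$ straddled ones.

**Proof.** We may assume $f,\tau\ge1$. Fix $j\in\mathcal M$ and let $\xi(t)=x_j(t)-\phi(t)$, where $x_j(t)$ is the continuous-time trajectory. Then $\dot\xi$ is $U$-Lipschitz.

A *passage* is an interval with $\xi=0$ at one end, $\xi=W$ at the other, and $0<\xi<W$ inside. If $j$ makes step $k$ straddled, then $[k-\tau,k]$ contains a passage. The passages relevant to our $\ell$ steps lie in an interval of length at most $\ell+\tau$, which contains finitely many passages.

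Between two consecutive passages there is a zero of $\dot\xi$, since the first ends at the level where the second begins. Choose one such zero for each consecutive pair. Every passage except the first and last is then enclosed in an interval with $\dot\xi=0$ at both ends. These enclosing intervals have disjoint interiors.

Consider a passage of length $d$ whose enclosing interval has length $d'$. On that interval, $|\dot\xi|$ is at most $U$ times the distance to the nearer end. The integral of this bound over the passage is largest when the passage is centered. Therefore

$$W\le U\Bigl(\frac{d'd}2-\frac{d^2}4\Bigr),\qquad\text{that is,}\qquad d'\ge\frac{4W+Ud^2}{2Ud}.$$

If $d>\tau$, the passage lies in no interval $[k-\tau,k]$. Otherwise it lies in at most $\tau+1-d$ of them. Maximizing a quadratic in $d$ gives

$$f(\tau+1)d-\bigl(f+\tfrac12\bigr)d^2\le\frac{f^2(\tau+1)^2}{4f+2}=\frac{2\Delta}U.$$

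Consequently, for $d\le\tau$,

$$f(\tau+1-d)\le\frac{4\Delta+Ud^2}{2Ud}\le(1-\lambda)d',\qquad\text{where }1-\lambda=\frac{4\Delta+U\tau^2}{4W+U\tau^2}.$$

Summing over passages, agent $j$ makes at most $(1-\lambda)(\ell+\tau)/f+2(\tau+1)$ of the steps straddled. Summing over $j\in\mathcal M$ completes the proof. $\square$

### 4.2 A Contraction Lemma

The next lemma will be applied first to average velocities and then to positions.

Fix an execution and a sequence of time windows $[k_0,k_1]$ with $k_0\to\infty$ and $L=k_1-k_0\to\infty$. The symbols $o$ and $O$ refer to this sequence and are uniform over agents and over times in the window.

On each window, let scale factors $R[k]>0$ and numbers $z_i[k]$, $i\in\mathcal V_N$, be given. Put

$$\eta_i[k]=\zeta_i[k]/R[k],\qquad z_{ij}[k]=z_i[k]+y_{ij}[k]/R[k].$$

We say that $i$ *sees* $j$ at $z_{ij}[k]$. Given $\delta\in(0,1/2)$, a step is *clear* if no malicious agent is seen at that step both above $1-\delta$ and below $\delta$.

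**Lemma 4.2.** Suppose that $-o(1)\le z_i[k_0]\le1+o(1)$ and

$$z_i[k+1]=z_i[k]+G_i[k]\,\eta_i[k]+o(1/L).\tag{14}$$

Suppose also that the following hold for some fixed $\lambda\in(0,1]$ and $\delta\in(0,1/2)$.

- **(H1)** $\lambda/L\le G_i[k]\le1$, and $G_i[k]\,|\eta_i[s]|\le1/(\lambda L)$ for $k_0\le s\le k$.
- **(H2)** $G_i[k]\,|z_{ij}[k]-z_j[k]|=o(1/L)$ for every normal neighbor $j$ of $i$.
- **(H3)** Either (C2) holds, or all graphs are $(f+1,f+1)$-robust and any $\ell$ consecutive steps of the window contain at least $\lambda\ell-o(L)$ clear ones.

Then $\operatorname{spr}z[k_1]$ does not tend to $1$.

**Proof.** By (H1) and (H2), a normal agent $j$ is always seen at $z_j+o(1)$. By trimming and (H2),

$$G_i\eta_i\le G_i(\overline z-z_i)+o(1/L).$$

Since $G_i\le1$, this gives $\overline z[k+1]\le\overline z[k]+o(1/L)$. The symmetric bound holds for $\underline z$.

Suppose that $\operatorname{spr}z[k_1]\to1$. Then $\overline z[k]=1+o(1)$ and $\underline z[k]=o(1)$ throughout the window.

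Set $\delta_0=\delta$. Given $\delta_m$, put $\nu_m=\gamma\delta_m/8$ and choose $\delta_{m+1}\in(0,\nu_m/2]$ so small that

$$\frac{\lambda\delta_m}4\Bigl(\frac{\lambda^2\nu_m}n-\frac{2\delta_{m+1}}{\lambda\nu_m}\Bigr)>2\delta_{m+1}.\tag{15}$$

Let $\ell_m=\lfloor\lambda\delta_mL/4\rfloor$, so that $\sum_m\ell_m\le L$. Define

$$\mathcal A_m(k)=\{i\in\mathcal V_N:z_i[k]>1-\delta_m\},\qquad\mathcal B_m(k)=\{i\in\mathcal V_N:z_i[k]<\delta_m\}.$$

For $m\le n$ and large $L$, these two sets are disjoint and nonempty throughout the window.

We claim that, for $m<n$ and large $L$, every subinterval $J=[k',k'+\ell_m]$ of the window contains a time $k''$ with

$$|\mathcal A_{m+1}(k'')|+|\mathcal B_{m+1}(k'')|<|\mathcal A_m(k')|+|\mathcal B_m(k')|.$$

Applying the claim $n$ times in succession, starting from $k_0$, contradicts nonemptiness and proves the lemma.

To prove the claim, write $\mathcal A=\mathcal A_m(k')$ and $\mathcal B=\mathcal B_m(k')$. By (H1), no $z_i$ moves by more than $\delta_m/4+o(1)$ during $J$. So normal agents outside $\mathcal A$ stay, and are seen, below $1-\delta_m/2$. Likewise, those outside $\mathcal B$ stay, and are seen, above $\delta_m/2$. In particular, $\mathcal A_{m+1}(k)\subseteq\mathcal A$ and $\mathcal B_{m+1}(k)\subseteq\mathcal B$ on $J$. Suppose that the claim fails, so that both inclusions are equalities throughout $J$.

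Call $i\in\mathcal A$ *pulled* if it sees $f+1$ neighbors at or below $1-\delta_m/2$. Call $i\in\mathcal B$ pulled if it sees $f+1$ neighbors at or above $\delta_m/2$.

Under (C2), some agent is pulled at every step, because the subgraph on $\mathcal V_N$ is $(f+1)$-robust. In the other case of (H3), some agent is pulled at every clear step. To see this, add to $\mathcal A$ the malicious agents seen by anyone above $1-\delta_m/2$, and add to $\mathcal B$ those seen by anyone below $\delta_m/2$. The enlarged sets are disjoint, and each contains a normal agent. Since $|\mathcal M|\le f$, each alternative in Definition 2.1 provides a normal member with $f+1$ neighbors outside its own set. That agent is pulled.

Hence one agent $i$ is pulled at $\lambda\ell_m/n-o(L)$ or more of the steps $k'\le k<k'+\ell_m$. By symmetry, let $i\in\mathcal A$. At every step of $J$,

$$\eta_i\le y_i^+/R\le\overline z-z_i+o(1)\le2\delta_{m+1}.$$

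When $i$ is pulled, $y_i^-/R\ge\delta_m/2-\delta_{m+1}\ge\delta_m/4$. Then (7) gives

$$\eta_i\le2\delta_{m+1}-\gamma\delta_m/4\le-\nu_m.$$

From the first pull onward, (H1) therefore implies $G_i\le1/(\lambda\nu_mL)$.

Sum (14) from the first pull to the end of $J$. The change in $z_i$ is at most

$$-\frac{\lambda\ell_m}n\cdot\frac{\lambda\nu_m}L+\ell_m\cdot\frac{2\delta_{m+1}}{\lambda\nu_mL}+o(1).$$

By (15), this is less than $-2\delta_{m+1}$ for large $L$. But $z_i$ stays in $(1-\delta_{m+1},\,1+o(1)]$ during $J$, a contradiction. $\square$

The last step explains the running maximum in (5). The adversary can change which agent is pulled at every step. With a memoryless saturation, an agent could move back between pulls as fast as it advanced during them. The running maximum keeps its gain low once it has been pulled.

### 4.3 Resilient Flocking Analysis

We can now prove the main result.

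**Theorem 4.3.** Under the $f$-total model, suppose that one of (C1), (C2), (C3) holds. Then A-MSR is safe with margin (11) and achieves flocking, with $v_i[k]=v^\star+O(k^{-1/2})$ for $i\in\mathcal V_N$. If the sensing is exact, then in addition:

1. under (C1) or (C2), $\operatorname{spr}x[k]=O(k^{-1/2})$, so consensus is reached;
2. under (C3), $\limsup_{k\to\infty}\operatorname{spr}x[k]\le\Delta$.

The constants in the $O$-terms may depend on the network and the execution.

**Proof.** Safety is Theorem 3.2. In particular, all normal velocities are bounded.

*Step 1: the average velocities agree.* Let $\underline w^\star$ and $\underline w^\star+\Omega$ be the limits of $\underline w[k]$ and $\overline w[k]$, and suppose that $\Omega>0$. On the windows $[L,2L]$, take

$$R[k]=k\Omega,\qquad z_i[k]=\frac{w_i[k]-\underline w^\star}\Omega,\qquad G_i[k]=\frac{k\,g_i[k]}{\kappa_i[k]}.$$

Then (14) holds without an error term, by (8).

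By (12), $\zeta_i[s]=O(L)$ for all $s\le2L$, so $\rho_i=O(L)$. This gives the lower bound on $G_i$ in (H1). By (5), we also have $G_i=O(L^{-1/2})$ and $G_i[k]\,|\eta_i[s]|\le2\epsilon/(\Omega L)$ for $L\le s\le k$. So (H1) holds. Since (12) gives $z_{ij}-z_j=O(1/L)$ for normal $j$, (H2) holds too.

For (H3), put $\omega=\underline w^\star+\Omega/2$. Suppose that $i$ uses at step $k$ a reading of $j\in\mathcal M$ taken at time $s$. By (10) and the boundedness of velocities, $x_i[s]=kw_i[k]+O(1)$. Hence

$$k\Omega\bigl(z_{ij}[k]-\tfrac12\bigr)=x_j[s]-\omega s+O(1).$$

Take $\delta=1/4$ and any fixed $W>0$. For large $L$, every step that is not clear is straddled with respect to $\phi(t)=\omega t-W/2$. Under (C1) there are no such steps. Under (C3), choose $W>\Delta$ and apply Lemma 4.1. Under (C2) nothing needs checking.

Thus Lemma 4.2 applies, although $\operatorname{spr}z[2L]\to1$. This contradiction shows that $\Omega=0$. Let $v^\star$ be the common limit of the $w_i$.

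*Step 2: a contraction statement for positions.* Put $S[k]=\operatorname{spr}p[k]$. By (9), $p_j-p_i=k(w_j-w_i)+O(1)$ for normal agents. Therefore

$$S[k]=o(k),\qquad\operatorname{spr}w[k]=O\bigl((S[k]+1)/k\bigr).\tag{16}$$

Given a large time $k_1$, define

$$R=S[k_1],\qquad L=\bigl\lceil\max\{R,\sqrt{k_1}\}\bigr\rceil,\qquad k_0=k_1-L,\qquad\omega=\underline w[k_0],$$

$$e=\sigma+\max\bigl\{|v_i[s]-\omega|:\ i\in\mathcal V_N,\ k_0-\tau\le s\le k_1\bigr\}.$$

Note that $L=o(k_1)$ and $e=O(1)$. We show that no sequence $k_1\to\infty$ has all of the following properties:

- **(a)** $S[k]\le(1+o(1))R$ on $[k_0,k_1]$;
- **(b)** $\rho_i[k_1]=O(L)$ for all normal $i$;
- **(c)** $e=o(R)$ and $R\sqrt{k_1}\to\infty$;
- **(d)** (C1) or (C2) holds, or $\liminf R>\Delta$.

Suppose that such a sequence exists. Use the constant scale factor $R$, and take

$$z_i[k]=\frac{p_i[k]-\underline p[k_0]-(k-k_0)\omega}R,\qquad G_i=g_i.$$

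Then $z_i[k_0]\in[0,1+o(1)]$ by (a), and $\operatorname{spr}z[k_1]=1$.

For normal $i$ and $k-\tau\le s\le k$, we have $x_i[s]=p_i[k]-(k-s+\frac12)\omega+O(e)$. Put $\psi(t)=\underline p[k_0]+(t-k_0-\frac12)\omega$. A reading taken at time $s$ then satisfies

$$z_{ij}[k]=\begin{cases}z_j[k]+O(e/R),&j\in\mathcal V_N,\\[2pt](x_j[s]-\psi(s))/R+O(e/R),&j\in\mathcal M.\end{cases}\tag{17}$$

By trimming, (a) and (c), it follows that $\zeta_i=O(R)$ on the window. For $k_0\le s\le k$, the product $g_i[k]\,|\zeta_i[s]|$ is thus $O(R/\sqrt{k_1})$. It is also at most $\epsilon$, so it is $O(R/L)$. Together with (b), this proves (H1).

In particular, $b_i=O(R/L)$. By (8) and (16), $w_i[k]-\omega=O((R+1)/k_1)$ on the window. The error term in (14) equals $(w_i[k]-\omega)/R$. It is $o(1/L)$, because

$$\frac{L(R+1)}{Rk_1}=O\Bigl(\frac L{k_1}+\frac1{R\sqrt{k_1}}\Bigr)\to0.$$

For normal $j$, (17) gives

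$$L\,g_i\,|z_{ij}-z_j|=O\Bigl(\frac{Le}{R\sqrt{k_1}}\Bigr)=O\Bigl(\frac e{\sqrt{k_1}}+\frac eR\Bigr)\to0,$$

which is (H2).

It remains to check (H3), which is immediate under (C2). Under (C1) we have $s=k$ in (17), so with $\delta=1/4$ every step is eventually clear. Otherwise (C3) holds, and by (d) we can fix $\delta$ and $W$ with

$$\Delta<W<(1-2\delta)\liminf R.$$

By (17), for large $k_1$ every step that is not clear is straddled with respect to $\phi=\psi+(R-W)/2$. Lemma 4.1 then gives (H3). So Lemma 4.2 applies, contradicting $\operatorname{spr}z[k_1]=1$.

*Step 3: flocking.* Suppose that $S$ is unbounded. Choose $k_1\to\infty$ with $S[k_1]=\max_{s\le k_1}S[s]\to\infty$. Properties (a), (c) and (d) are immediate. Property (b) holds because $|\zeta_i[s]|\le S[s]+O(1)$ at all times. This contradicts Step 2.

Hence $S$ is bounded, and so are $\operatorname{spr}x$ and the $\zeta_i$. It follows that $b_i$ and $q_i$ are $O(k^{-1/2})$, and that the increments of $w_i$ are $O(k^{-3/2})$. Therefore $v_i[k]=v^\star+O(k^{-1/2})$.

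*Step 4: exact sensing.* Let $\sigma=0$. By Step 3, property (b) always holds and $e=O(k_1^{-1/2})$. Also, $S[k]$ and $\operatorname{spr}x[k]$ differ by $O(k^{-1/2})$.

Under (C1) or (C2), suppose that $\sqrt k\,S[k]$ is unbounded. Take for $k_1$ the times at which it reaches a new maximum. On the window, $S[k]\le\sqrt{k_1/k_0}\,R=(1+o(1))R$. So (a)–(d) hold, a contradiction.

Under (C3), suppose that $\limsup S[k]>\Delta$. Take $k_1\to\infty$ along which $S[k_1]$ tends to this upper limit. Again (a)–(d) hold, a contradiction. $\square$

### 4.4 Tightness

The first two propositions concern A-MSR. They use only the fact that an agent coasts as long as it has at most $f$ positive and at most $f$ negative readings. The alternating attack in part 2 below is that of [2].

**Proposition 4.4.** Let the graph $\mathcal G$ be fixed and the sensing exact.

1. If $\mathcal G$ is not $(f+1,f+1)$-robust, flocking can fail even without delays and with zero malicious inputs.
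2. If $\mathcal G$ is not $(f+1)$-strictly robust and $\tau\ge1$, flocking can fail under unrestricted malicious inputs.
3. If $\mathcal G$ is not $(f+1)$-strictly robust and $\tau\ge3$, consensus can fail under any input bound $U>0$.

**Proof.** For part 1, take sets $\mathcal S_1,\mathcal S_2$ violating Definition 2.1, and let $\mathcal M=\mathcal X^{f+1}_{\mathcal S_1}\cup\mathcal X^{f+1}_{\mathcal S_2}$. Start both sets at the origin, with velocities $0$ and $1$, and let the malicious agents coast. Each set contains a normal agent. Every such agent has at most $f$ nonzero readings at each step, so it coasts forever.

For parts 2 and 3, there are $\mathcal M$ and disjoint nonempty sets $\mathcal S_1,\mathcal S_2\subset\mathcal V_N$ whose members each have at most $f$ normal neighbors outside their own set. Give each set a common initial state. Both sets coast forever if all their readings of malicious agents are zero.

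In part 2, give the two sets different velocities. By (2), unrestricted inputs realize any sequence of positions. Place the malicious agents with $\mathcal S_1$ at even times and with $\mathcal S_2$ at odd times, and choose the delays accordingly.

In part 3, let the two sets rest at $0$ and $U$. Starting from rest at $0$, the periodic input $U,-U,-U,U$ visits both points in any four consecutive steps. So suitable delays exist. $\square$

The residual $\Delta$ cannot be reduced either.

**Proposition 4.5.** Let $f\ge1$, and let $4f+2$ divide $\tau+1$. There is an execution satisfying (C3), with exact sensing, in which $\operatorname{spr}x[k]=\Delta$ for all $k$. For odd $f$, the graph can be the fixed complete graph on $2f+1$ nodes.

**Proof.** Write $\tau+1=(4f+2)N$ and $h=(2f+2)N$. Define

$$\xi(t)=\tfrac12Ut(fh-t)\ \text{ on }[0,fh],\qquad\xi(t+fh)=-\xi(t).$$

This is a trajectory of (2) with inputs $\pm U$. It satisfies $\xi(fN)=\frac12Uf^2(2f+1)N^2=\Delta/2$. Hence $|\xi|\ge\Delta/2$ at all times at distance at least $fN$ from its zeros.

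Number the malicious agents $j=0,\dots,f-1$, and let $x_j(t)=(-1)^j\xi(t-jh)$. Every multiple of $h$ is a zero of exactly one $x_j$. Put $f$ *upper* normal agents at rest at $\Delta/2$, and $f$ *lower* ones at rest at $-\Delta/2$.

Fix a step $k$. The interval $[k-\tau+fN,\,k-fN]$ contains exactly $h$ integers, so it contains one multiple $s$ of $h$. The malicious agent with a zero at $s$ is at $\Delta/2$ at one of the times $s\pm fN$, and at $-\Delta/2$ at the other. Choose the delays so that every normal agent reads it as zero.

All other malicious agents are read at time $s$, which is at distance at least $h$ from their zeros. Some number $m$ of them are at or above $\Delta/2$, and the other $f-1-m$ are at or below $-\Delta/2$.

Let $\mathcal G[k]$ contain a complete graph on the $f$ malicious agents, $f-m$ upper agents and $m+1$ lower agents. Let every remaining agent have exactly these $2f+1$ agents as neighbors. By Section 2.1, $\mathcal G[k]$ is $(f+1,f+1)$-robust.

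An upper agent has $(m+1)+(f-1-m)=f$ negative readings and at most $m$ positive ones. A lower agent has $(f-m)+m=f$ positive readings and fewer than $f$ negative ones. So no normal agent ever moves.

If $f$ is odd, the zero crossing at time $lh$ has direction $(-1)^l$. The other $f-1$ malicious agents last crossed at $s-h,\dots,s-(f-1)h$, in alternating directions. Hence $m=(f-1)/2$ at every step. The complete part of the graph can then be kept fixed and the remaining agents omitted. $\square$

With unrestricted accelerations, the loss caused by delays is not specific to trimming. The next proof applies the covering argument of Fischer, Lynch and Merritt [3] to the alternating attack.

**Proposition 4.6.** Let the graph be complete, $3\le n\le3f$ and $\tau\ge1$, and let the malicious inputs be unrestricted. No deterministic algorithm based on the readings (3) is both safe and achieves flocking. This holds even if $\sigma=\theta=0$ and the labels and ages of the readings are known.

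**Proof.** Suppose that such an algorithm exists, and let $\mu_0$ be its margin for $D_x=D_v=0$. Split the agents into three nonempty groups of size at most $f$, numbered $0,1,2$. Form a ring of six groups $\mathcal C_m$, $m\in\mathbb Z/6$, where $\mathcal C_m$ is a copy of group $m\bmod3$.

Every copy runs its own algorithm. It reads its own group without delay, the group $\mathcal C_{m+1}$ at the latest even time, and $\mathcal C_{m-1}$ at the latest odd time. All copies start at the origin. Those in $\mathcal C_0,\mathcal C_1,\mathcal C_2$ have velocity $0$, and the others have velocity $V>2\mu_0$.

For each $m$, the agents of $\mathcal C_m\cup\mathcal C_{m+1}$ move as they would in an admissible execution on the complete graph. In that execution the third group is malicious, and it occupies the positions of $\mathcal C_{m+2}$ at even times and those of $\mathcal C_{m-1}$ at odd times.

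Flocking therefore forces all six groups to have the same limiting velocity. Safety makes this limit at most $\mu_0$ for $m=0$, and at least $V-\mu_0$ for $m=3$. This is a contradiction. $\square$

### 4.5 Further Results and Discussions

Under (C2), the proofs use only the local bound on malicious neighbors and the $(f+1)$-robustness of the subgraph on $\mathcal V_N$. In the $f$-local model, the latter follows from $(2f+1)$-robustness of the whole graph. This gives the following.

**Corollary 4.7.** Under the $f$-local model, if every $\mathcal G[k]$ is $(2f+1)$-robust, the conclusions of Theorem 4.3 for (C2) hold.

The readings in [2] have the form $x_j[k-\tau_{ij}[k]]-x_i[k]$. They fit (3), with an error of at most $\tau$ times the largest speed of agent $i$ so far. Since (11) is logarithmic in $\sigma$, we can choose $\sigma$ with

$$\sigma\ge\tau\Bigl(\max_{i\in\mathcal V_N}|v_i[0]|+\mu\Bigr).$$

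Induction on time, using Theorem 3.2, shows that the errors never exceed this $\sigma$. Thus our safety and flocking conclusions also hold for those readings. We do not claim the conclusions for exact sensing in that model.

Next we explain why three natural strengthenings of Theorem 3.2 are impossible. We take $\tau=\sigma=\theta=0$.

*Some influence on $v^\star$ is unavoidable.* Consider any safe deterministic algorithm that achieves flocking on a fixed graph with $f\ge1$. Start all agents at the origin, and raise their initial velocities from $0$ to $V$ one agent at a time. For large $V$, safety forces $v^\star$ to change at some stage. The agent changed at that stage can, if malicious, imitate either run. So the initial states of the normal agents do not confine them to any moving interval of bounded length. This confirms, for all such algorithms, the concern raised in [2].

*The margin cannot be zero.* Agents with equal initial velocities and different positions could then never reach consensus.

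*The margin cannot be independent of $D_x$ on all graph sequences.* Consider any deterministic algorithm that uses unlabeled readings, coasts while they are all zero, and achieves flocking under (C1). Let a complete group of $2f+2$ agents leave the origin at velocity $V$, watched by one more agent that starts there at rest. The watcher exceeds velocity $V/2$ at some time $k_V$. Now instead place an isolated resting group at each of the points $0,V,\dots,k_VV$, and let the watcher sense the group at $kV$ at time $k$. Its readings are unchanged. So it exceeds $V/2$ although all initial velocities are zero, and $V$ is arbitrary.

The cost of A-MSR is speed. By (8), $|v_i[k]-v_i[0]|\le\epsilon(2+\ln k)$ for $k\ge1$. The transient therefore lasts a time at least exponential in $D_v/\epsilon$. Also, only the margin $\mu$ and the residual $\Delta$ have been shown to be independent of the network, and not the convergence time or the transient distances.

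## 5 Numerical Example

The following values are computed directly from the formulas above.

Take the complete graph on three agents, with $f=1$, $\tau=5$, $U=1$ and exact sensing. Then $\Delta=3$. The malicious agent of Proposition 4.5 repeats the positions

$$0,\ 1.5,\ 2,\ 1.5,\ 0,\ -1.5,\ -2,\ -1.5.$$

Any six consecutive samples include both $1.5$ and $-1.5$. It can therefore hold two resting normal agents at those two points indefinitely.

By Theorem 4.3, no attack with $U=1$ can sustain a larger distance or prevent their velocities from agreeing. If the input bound is removed, Proposition 4.6 shows that no deterministic algorithm based on (3) achieves safe flocking on this graph.

The example in [2] has a $(2,2)$-robust graph on five agents, with $f=1$, $\tau=11$ and sampling period $0.3$. The malicious input that splits the group there grows linearly with time. Suppose instead that the malicious acceleration is bounded by $a$ in physical units, so that $U=0.09a$. With exact readings (3), A-MSR then achieves flocking on that graph, with an asymptotic spread of at most $1.08a$.

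## 6 Conclusion

We have shown that a trimmed sum of relative positions is enough for resilient flocking of scalar double integrators under bounded delays and sensing errors. The velocity safety interval holds on every network. On fixed graphs with exact sensing, the conditions for consensus are those of first-order MSR algorithms.

When malicious accelerations are bounded, delays require no additional robustness for velocity agreement. With exact sensing, they leave a position error of at most (1), and this bound is attained when $4f+2$ divides $\tau+1$.

It remains open whether the same measurements allow network-independent safety together with exponential convergence.
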